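# The highest valleys of a Tanner code on closed high-girth graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a tree, boundary conditions can hold the Tanner–Hamming [7,4,3] code in a stable valley of energy density 7/44. We ask how high a valley can lie once the tree is closed into a finite graph, and whether this depends on how it is closed. Over regular graphs of diverging girth, the supremum of the energy density at the bottom of a valley with extensive energy barriers is exactly 1/14. For a Hamming local code of length $d\ge7$ it is $1/(2d)$. One graph ensemble of logarithmic girth has valleys at every height below this ceiling. With high probability, uniformly random graphs with the same girth bound have exactly the same partition function, yet their valleys stop strictly below the ceiling for $d=7$, and below a fraction $2\ln2-1+o(1)$ of it for large $d$. For any binary linear local code of distance at least three with no identically zero coordinate, we also find the exact large-girth ceiling for local minima, with no requirement on barriers.

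---

Expansion surrounds the ground states of a low-density parity-check code with extensive energy barriers [1]. It also protects local minima of small positive energy density [2,3], and this is a key step in the proof of spin glass order in Ref. [3]. These arguments transfer the barrier of a ground state to states of low energy, so they do not locate the top of the landscape.

On trees, stable states with a positive density of defects can be built by hand [4,5]. Sommers and Huse [6] did so for the Tanner–Hamming code and reached energy density $7/44\approx0.159$. In their simulations on closed graphs, however, states with many defects relaxed to about $0.03$ or less, and they left the height of the highest valley open.

A tree can be closed in many ways. Here we treat the closure as a variable and find the highest valley that *any* closure of large girth supports. The answer, $1/14\approx0.071$, is less than half the tree value and more than twice the observed one. Uniformly random closures do not attain it. Thus the local geometry and the full energy spectrum together do not determine how high the valleys go.

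*Model.—* Let $d=2^r-1$ with $r\ge3$; the [7,4,3] code has $d=7$. Take a $d$-regular graph on $N$ vertices. At each vertex, label the $d$ half-edges by distinct nonzero vectors $p_e\in\mathbb F_2^r$, called *ports*. A state $\sigma$ puts one bit on each edge. The syndrome and energy are

$$s_v=\sum_{e\ni v}\sigma_ep_e,\qquad E_v=\mathbf 1[s_v\ne0],\qquad E=\sum_vE_v .$$

We write $\sigma+F$ for $\sigma$ with the edge set $F$ flipped. The code has *no redundancies* if every assignment of syndromes comes from a state.

A *$\delta$-valley* is a nonempty set $\Omega$ of states such that every state outside $\Omega$, but within Hamming distance $\delta N$ of it, has energy at least $\min_\Omega E+\delta N$. Its *height* is $\min_\Omega E/N$, called $\varepsilon_{\min}$ in Ref. [6]. At low temperature, such a set satisfies the bottleneck condition of Ref. [3].

Let $B_L(v)$ be the set of edges with an endpoint within distance $L-1$ of $v$. It has at most $d^L$ elements. A state is *$L$-stable at $v$* if no flip $F\subseteq B_L(v)$ lowers its energy. A lowest state of a $\delta$-valley is $L$-stable everywhere whenever $d^L\le\delta N$.

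*The ceiling.—* The upper bound assumes only large girth.

**Theorem 1.** *Suppose the girth exceeds $2L$, and let $\theta$ be the fraction of vertices at which $\sigma$ is not $L$-stable. Then*

$$\frac{E(\sigma)}N\le\frac1{2d}+\frac d{2L}+d\theta. \tag{1}$$

*In particular, for fixed $\delta>0$ and diverging girth, every $\delta$-valley has height at most $1/(2d)+o(1)$.*

The number 14 has a simple origin. An isolated defect is a flippable spin shared by two vertices [6]. Seen from the defect, each of the twelve adjacent spins is free to flip, and must be held in place from its other end. A satisfied vertex can hold one such spin. If it is given two, it releases a third, so its net capacity is still one. Each defect therefore uses up $2+12$ vertices.

The End Matter turns this count into a proof, using the zero-temperature messages of the cavity method [7]. The count need not balance on a finite tree, where a positive fraction of the edges end on the boundary.

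*Closing the tree around a valley.—* We compare two ensembles, with $N$ a multiple of $2d$. Each is uniform subject to its pairing rule and to having girth greater than $g=\lfloor\frac12\log_dN\rfloor$. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $d$.

In the *random closure*, all $dN$ half-edges are paired among themselves.

In the *packed closure*, $N/d$ vertices are *cores* and the rest are *guards*. We fix a port $p_0$ and pair half-edges in three pools:

- the $p_0$ ports of cores, among themselves;
- the other ports of cores, with the $p_0$ ports of guards;
- the other ports of guards, among themselves.

Section I of the Supplemental Information shows that w.h.p. neither ensemble has redundancies. Both then have the exact partition function

$$\mathcal Z(\beta)=2^{(d/2-r)N}(1+de^{-\beta})^N. \tag{2}$$

**Theorem 2.** *For every $0\le\varepsilon<1/(2d)$ there is a $\delta>0$ such that w.h.p. the packed closure has a $\delta$-valley of height $\lfloor\varepsilon N\rfloor/N$.*

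Placing a defect on every core–core edge saturates the count above. That state is only marginally stable, because long strings of spins can be flipped at bounded cost. These strings do not branch, however, so removing an arbitrarily small fraction of the defects cuts them all. Section II proves that extensive barriers then appear.

For comparison, the cavity fixed points describing codeword valleys in Ref. [6] have energy density $7(1-u)^2(3u-1)/(32u)$, where $u$ is the squared root magnetization. This places their canonical instability at $7/192\approx0.036$ and their microcanonical instability at $7/128\approx0.055$. Theorem 2 gives valleys whose *bottoms* lie above both values.

*Random closures.—* Despite Eq. (2), the two ensembles have different landscapes.

**Theorem 3.** *The random closure has the following properties.*

*(a) For $d=7$ there is a $\kappa>0$ such that, for every fixed $\delta>0$, w.h.p. all $\delta$-valleys have height below $1/14-\kappa$.*

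*(b) For every $\alpha>2\ln2-1\approx0.386$, every sufficiently large $d$ and every fixed $\delta>0$, w.h.p. all $\delta$-valleys have height below $\alpha/(2d)$.*

*(c) For $d=7$ and every $0\le\varepsilon\le0.0257$, there is a $\delta>0$ such that w.h.p. some $\delta$-valley has height $\lfloor\varepsilon N\rfloor/N$.*

The proof is in Sec. III. Part (c) gives valleys above the glass energy $\varepsilon_{\rm G}\approx0.023$ implied by the numerical estimate $T_{\rm G}=0.176(1)$ [6]. The idea of separating two closures of a tree by comparing planted and uniform ensembles was used for sofic entropy by Airey, Bowen and Lin [8].

*Dynamics.—* The ceiling is also the highest energy density at which cold local dynamics can stall on graphs of large girth. Consider single-spin Metropolis dynamics, with each spin updated at rate one.

**Corollary.** *For every $\eta>0$ there are $\beta_0$ and $g_0$, and for each finite $\beta\ge\beta_0$ a time $t_0$ independent of $N$, with the following property. On any graph of girth at least $g_0$ and from any initial state, the expected energy density averaged over any interval of length $t_0$ is at most $1/(2d)+\eta$.*

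*Conversely, let $\varepsilon<1/(2d)$ and let $\beta$ be large enough. Then w.h.p. the packed closure has an initial state from which the energy stays at least $\lfloor\varepsilon N\rfloor$ for a time exponential in $N$.*

The proof, in Sec. IV, uses the local stationarity method of Liu *et al.* [9].

*Other local codes.—* Now take any binary linear code of length $d$ and distance at least three, with no coordinate identically zero. The ports are the columns of a full-rank parity check matrix.

Let $a$ be the largest size of a set $I$ of positions such that every nonzero codeword has at least two ones outside $I$. For a subspace $U$ of syndromes and a syndrome $t\notin U$, let $c$ count the ports in $t+U$, and let $b$ count the ports outside $U\cup(t+U)$. Define

$$\varepsilon_*=\max_{(U,t):\,c\le1}\Big(1-\frac c2\Big)\frac a{a+b}. \tag{3}$$

**Theorem 4.** *For such a local code, Eq. (1) holds with $\varepsilon_*$ in place of $1/(2d)$. Moreover, there are graphs of arbitrarily large girth carrying a state of energy density exactly $\varepsilon_*$ whose energy cannot be lowered by flipping any forest.*

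Thus $\varepsilon_*$ is the exact worst case for local search as its range and the girth grow. It equals $1/(2d)$ for Hamming codes and $1/5$ for the extended Hamming [8,4,4] code. The proof is in Sec. V.

*Discussion.—* The tree determines the highest valley available to some closure, but not the highest valley of a given closure. For the random closure with $d=7$, we have only placed that height between $0.0257$ and $1/14-\kappa$, and our $\kappa$ is not explicit.

The simulations of Ref. [6] use a greedy graph construction [10] rather than the uniform ensemble. Theorem 1 applies to those graphs, although its error term is too large to be informative at the simulated sizes. We have not proved Theorem 3 for them. Finally, for general local codes we do not know when valleys with extensive barriers approach $\varepsilon_*$.

## End Matter

Here we prove Theorem 1.

*Messages.—* Fix $\sigma$ and put $h_0=1$ on every directed edge. At level $\ell$, vertex $v$ has inputs $x_e=h_\ell(w\to v)$ on its edges $e=vw$. For a set $\tau$ of these edges, let $\Delta E_v(\tau)$ be the change in $E_v$ when $\tau$ is flipped. Define the outputs $y_e=h_{\ell+1}(v\to w)$ by

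$$\Gamma(\tau)=\Delta E_v(\tau)+\sum_{e\in\tau}x_e,\qquad y_e=\min_{\tau\ni e}\Gamma(\tau)-x_e. \tag{4}$$

Taking $\tau=\{e\}$ shows that all messages are integers at most 1. The recursion is monotone, so messages are nonincreasing in $\ell$.

If the girth exceeds $2L$, then $B_L(v)$ is a tree. For $\ell<L$, unrolling Eq. (4) extends $\tau$ to a flip inside $B_L(v)$ whose energy change is at most $\Gamma(\tau)$. Here $h_0=1$ bounds the cost at each outermost vertex. Hence $L$-stability at $v$ implies $\Gamma(\tau)\ge0$ for all $\tau$.

*A local inequality.—* Set $\varphi(1)=0$, $\varphi(0)=\varphi_0=1/(2d)$, and $\varphi(h)=1/2$ for $h\le-1$. Let

$$D_v=E_v-\sum_{e\ni v}\big[\varphi(y_e)-\varphi(x_e)\big].$$

Label a half-edge by its pair $(x_e,y_e)$, writing $\mathsf n=(1,1)$, $\mathsf i=(0,1)$, $\mathsf o=(1,0)$ and $\mathsf m=\pm(1,-1)$. Call $v$ *tight* if its labels form one of the patterns

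$$\mathsf m\,\mathsf o^{d-1},\qquad \mathsf i\,\mathsf n^{d-1},\qquad \mathsf i^2\,\mathsf o\,\mathsf n^{d-3}, \tag{5}$$

where in the last pattern the $\mathsf o$ port is the sum of the two $\mathsf i$ ports.

**Lemma 1.** *If $\Gamma\ge0$ at $v$, then $D_v\le\mathbf 1[v\text{ is tight}]/(2d)$.*

*Proof.* Since $\Gamma(\{e\})\ge0$, all inputs are at least $-1$. Let $Z$ and $Y$ be the sets of edges with input $0$ and $-1$, respectively. Let $U$ be the span of the ports of $Z$. The inequality $\Gamma(Y)\ge0$ gives $E_v+|Y|\le1$.

*Case A: $E_v+|Y|=0$.* Let $Z^*$ be the set of edges $e$ whose port is spanned by the ports of $Z\setminus\{e\}$. By Eq. (4), $y_e=0$ on $Z^*$ and $y_e=1$ elsewhere. Thus

$$D_v=\varphi_0\,(|Z|-|Z^*|). \tag{6}$$

Put $I=Z\setminus Z^*$ and $j=|I|$. No linear relation among the ports of $Z$ involves $I$. So the ports of $I$ are independent, and their $2^j-1-j$ sums of two or more terms lie in $Z^*\setminus Z$. Therefore

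$$|Z|-|Z^*|=j-|Z^*\setminus Z|\le2j+1-2^j .$$

The right side is 1 for $j=1,2$ and nonpositive otherwise. If $j\ge1$ and $Z\neq I$, adding a port of $I$ to a port of $Z\setminus I$ gives one more element of $Z^*\setminus Z$. Hence $D_v\le0$ unless $|Z|$ is 1 or 2. Those cases give the last two patterns of Eq. (5), with $D_v=\varphi_0$.

*Case B: $E_v+|Y|=1$.* Put $t=s_v+\sum_{e\in Y}p_e$. Then $t\notin U$. Otherwise, flipping $Y$ and part of $Z$ would satisfy $v$ and give $\Gamma=-1$. Define $b$ and $c$ from $(U,t)$ as in Eq. (3). The edge in $Y$, if there is one, has port $t$ and is counted by $c$.

For $e\notin Y$, the choice $\tau=Y\cup\{e\}$ gives $y_e\le0$. If also $p_e\in t+U$, adding part of $Z$ to $\tau$ satisfies $v$ and gives $y_e\le-1$. Consequently

$$\sum_e\varphi(y_e)\ge\frac{c-|Y|}2+(d-c)\varphi_0,\qquad \sum_e\varphi(x_e)=\frac{|Y|}2+|Z|\varphi_0 .$$

Since $E_v=1-|Y|$ and $d-c-|Z|\ge b$, we obtain

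$$D_v\le1-\frac c2-b\varphi_0. \tag{7}$$

If $Z\ne\emptyset$, then $c=|U|\ge2$ and $D_v\le0$. If $Z=\emptyset$, then $c=1$ and $b=d-1$, so $D_v\le1/(2d)$. In this case Eq. (4) gives the first pattern of Eq. (5). ∎

*Summing over the graph.—* Let $\Phi_\ell$ be the sum of $\varphi(h_\ell)$ over all directed edges, so that $0\le\Phi_\ell\le dN/2$. Let $n_\ell$ be the number of tight vertices at level $\ell$. At an unstable vertex we use the trivial bound $D_v\le1+d/2\le d$. Every directed edge leaves one vertex and enters another, so for $\ell<L$,

$$E\le\frac{n_\ell}{2d}+\Phi_{\ell+1}-\Phi_\ell+d\theta N. \tag{8}$$

Averaging over $\ell=0,\dots,L-1$ and using $n_\ell\le N$ gives Eq. (1). For a valley, apply Eq. (1) to a lowest state and let $L$ grow slowly. ∎

## Supplemental Information

The remaining proofs are arranged as follows.

- Section I establishes the properties shared by the two ensembles.
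- Section II builds valleys from packings of defects and proves Theorem 2.
- Section III proves Theorem 3.
- Section IV proves the Corollary.
- Section V proves Theorem 4.

Throughout, $S$ denotes Shannon entropy in nats.

### I. The two ensembles

The tools here are standard: switchings in the manner of Erdős and Sachs [11], and first-moment counts in the manner of Gallager [12]. We regard the random closure as having a single pool. The *unconditioned* ensemble is the one with no girth constraint.

**Lemma 2.** *Both ensembles are nonempty for large $N$, and have the following properties.*

*(i) Any event has probability at most $e^{o(N)}$ times its unconditioned probability.*

*(ii) For every $0<\eta\le1$ there is a $\delta_0>0$ such that w.h.p. every set of $k\le\delta_0N$ vertices spans at most $(1+\eta)k$ edges.*

*(iii) W.h.p. there are no redundancies.*

#### A. Switchings

A *switching* exchanges partners between two edges of the same pool that are at distance greater than $g$. For a given edge, the distance condition excludes only $O(\sqrt N)$ others.

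A new cycle of length at most $g$ must use both new edges. Its length is then the sum of the lengths of two old cycles. Hence, if the girth is at most $g$, switching an edge of a shortest cycle destroys that cycle and creates none as short. Repeating this reaches girth greater than $g$, so the ensembles are nonempty. Switchings also preserve girth greater than $g$.

Condition on the presence of some edges, and consider a half-edge with $n$ possible partners left. A graph that gives it a specified partner admits at least $n-M$ switchings of that edge which avoid the conditioned edges, where $M=O(\sqrt N)$. The result determines both the original graph and the switching. So that partner has conditional probability at most $1/\max(1,n-M)$, compared with $1/n$ in the unconditioned ensemble.

The product of the ratios of these probabilities is at most $(dN)^M$ per pool. This proves (i).

#### B. Small sets

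The same bound shows that any $j\le N/(8d)$ specified pairs of half-edges are all edges with probability at most $(2d/N)^j$. For $\delta_0$ small, a union bound over vertex sets and pairs bounds the failure probability in (ii) by

$$\sum_{1\le k\le\delta_0N}\Big(\frac{eN}k\Big)^k\Big(\frac{Ck}N\Big)^{(1+\eta)k}=o(1),$$

where $C$ depends only on $d$.

#### C. Redundancies

If the syndrome map is not onto, there are vectors $\lambda_v\in\mathbb F_2^r$, not all zero, such that the bit $\lambda_v\cdot p_e$ agrees at the two ends of every edge. A nonzero $\lambda_v$ puts a one on $2^{r-1}\ge4$ edges. A support of size $k$ therefore spans at least $2k$ edges. By (ii) with $\eta=1/2$, we may assume $k>\delta_0N$.

Divide the half-edges into groups. The random closure has one group. The packed closure has four, according to whether the vertex is a core and whether the port is $p_0$. Fix the empirical law of $\lambda$ on each kind of vertex, and set

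$$B=\sum_{\text{groups}}(\text{size of the group})\times S(\text{empirical law of its bits}).$$

Every nonzero $\lambda_v$ takes both bit values on the ports other than $p_0$. Some group thus contains at least $\delta_0N/2$ zeros and at least $\delta_0N/2$ ones, so $B/N$ is bounded away from zero.

By Stirling's formula, an unconditioned pairing respects the bits with probability at most $e^{-B/2+o(N)}$. Subadditivity of entropy, averaged over all bases of $\mathbb F_2^r$, gives $S(\lambda)\le\frac rd\sum_pS(\lambda\cdot p)$. By concavity, there are then at most $e^{rB/d}$ assignments with the given laws.

Since $r/d\le3/7<1/2$, the expected number of redundancies with these laws is exponentially small. There are only polynomially many laws, so (i) completes the proof of (iii). ∎

### II. Valleys from packings

The *footprint* of an edge consists of its endpoints and their neighbors. A *packing* $P$ is a set of edges, called *dimers*, with pairwise disjoint footprints. The other edges meeting a dimer are its *spokes*, and their outer endpoints are its *guards*. Each guard has exactly one spoke. Related dimer patterns underlie the Ising states of Ref. [4].

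Two non-spoke edges at a guard are *partners* if their ports sum to the port of the spoke. A path of guards is *straight* if it passes through each interior vertex along partner edges.

**Lemma 3.** *Fix $0\le\varepsilon<\rho$. If a graph from either ensemble w.h.p. has a packing of at least $\rho N$ dimers, then for some $\delta>0$ it w.h.p. has a $\delta$-valley of height $\lfloor\varepsilon N\rfloor/N$.*

In the packed closure, the $N/(2d)$ core–core edges form a packing. So Lemma 3 implies Theorem 2. We prove the lemma in three steps.

#### A. Cutting the straight paths

A straight path of $R\ge2$ guards is determined by its first directed edge, so there are at most $dN$ of them. When the girth exceeds $R+2$, the guards on such a path belong to $R$ distinct dimers.

Keep each dimer independently with probability $q<1$, where $q\rho>\varepsilon$. Then delete one more dimer for each surviving straight path of $R$ guards. On average at least $(q\rho-dq^R)N$ dimers remain, and this exceeds $\varepsilon N$ for a large constant $R$.

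After discarding any surplus, we have a packing $P$ of $\lfloor\varepsilon N\rfloor$ dimers with no straight path of $R$ guards.

Give one endpoint of each dimer the syndrome equal to its port on that dimer. Give all other vertices syndrome zero. By Lemma 2(iii), some state $\sigma$ has these syndromes, and $E(\sigma)=|P|$. Flipping a dimer only moves its violation to the other endpoint.

#### B. The cost of a flip

Take $\eta=1/(192R)$ in Lemma 2(ii). We claim that

$$E(\sigma+F)-E(\sigma)\ge\frac{|F\setminus P|}{64R}\qquad\text{whenever }|F\setminus P|\le\frac{\delta_0N}3. \tag{S1}$$

Contract each dimer to a single node, whose energy is the sum over its two endpoints. The energy change is additive over the components of $F\setminus P$ in the contracted graph. So consider one component, with $f$ edges and $n$ nodes.

A node with $k\ge1$ flipped edges has an energy change $\Delta$ obeying these bounds:

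- At an ordinary vertex, $\Delta=1$ unless the flipped ports sum to zero. That requires $k\ge3$ and gives $\Delta=0$.
- At a dimer, $\Delta\ge-1$. If $k=1$ then $\Delta\ge0$, because a single spoke cannot cancel the syndrome.

Give each node the weight $\Delta+(k-2)/2$. Then move weight $1/2$ along every flipped spoke, from the guard to the dimer. The total weight $W$ is unchanged, so the energy change of the component is

$$W-(f-n). \tag{S2}$$

Call a node *light* if it is one of the following:

- a dimer with $k\le2$;
- a *leaf guard*, whose only flipped edge is its spoke;
- a *through guard*, whose flipped edges are its spoke and a pair of partners.

Call all other nodes *heavy*. The final weights are:

| Node | Weight | Light cases | Heavy cases |
|---|---|---|---|
| Dimer | $\Delta+k-1$ | $\ge0$ | $\ge k-2$, with $k\ge3$ |
| Guard with flipped spoke | $\Delta+(k-3)/2$ | $0$ | $1/2$ if $k=2$; $1$ if $k=3$; $\ge(k-3)/2$ if $k\ge4$ |
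| Any other vertex | $\Delta+(k-2)/2$ | none | $1/2$ if $k=1$; $1$ if $k=2$; $\ge(k-2)/2$ if $k\ge3$ |

Every heavy node has weight at least $k/8$. Hence $W\ge Q/8$, where $Q$ is the sum of $k$ over heavy nodes.

If $f\le2$, the component is a tree, and Eq. (S2) is at least 1. Suppose now that $f\ge3$. We count the edges in four classes.

1. The non-spoke edges split into runs that pass straight through the through guards and end at heavy nodes. By the choice of $P$ and the large girth, no run is a cycle of through guards, and each run has at most $R$ edges. There are at most $Q/2$ runs, and so at most $RQ/2$ non-spoke edges.
2. A non-leaf guard meets a flipped non-spoke edge. So at most $RQ$ flipped spokes end at non-leaf guards.
3. At most $Q$ flipped spokes end at heavy dimers.
4. Each remaining spoke joins a leaf guard to a light dimer. Since $f\ge3$, that dimer has a second flipped spoke, which ends at a non-leaf guard. So at most $RQ$ spokes remain.

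Altogether $f\le4RQ$, and thus $W\ge f/(32R)$.

Undoing the contraction adds one vertex and one edge per dimer. It gives a subgraph with at most $3f\le\delta_0N$ vertices. Lemma 2(ii) then yields $f-n\le3\eta f=f/(64R)$. Substituting in Eq. (S2) proves Eq. (S1).

#### C. The valley

Let $\Omega=\{\sigma+F:|F\setminus P|\le\delta_0N/6\}$. By Eq. (S1), $\sigma$ is a lowest state of $\Omega$. Any state outside $\Omega$ and within distance $\delta_0N/6$ of it has $\delta_0N/6<|F\setminus P|\le\delta_0N/3$. So $\Omega$ is a $\delta$-valley with $\delta=\delta_0/(384R)$. ∎

### III. The random closure

In parts A and B, $\sigma$ is a lowest state of a $\delta$-valley. It is therefore $L$-stable everywhere, for some $L\to\infty$ with $2L$ less than the girth.

#### A. A strict gap for $d=7$

Suppose $E(\sigma)\ge(1/14-\kappa)N$. Up to level $L$, every message lies in $\{-1,0,1\}$ and changes at most twice. So there is a level $\ell<L$ at which only $o(N)$ messages change. By Eq. (8), at least $(1-14\kappa-o(1))N$ vertices are tight at that level.

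Label each half-edge by its incoming and outgoing messages, both now taken at level $\ell$. Merge $\pm(1,-1)$ into $\mathsf m$ as before. The two halves of each edge carry reversed labels. All but $(14\kappa+o(1))N$ vertices show a pattern from Eq. (5).

Let $\mu$ be the empirical law of the labelings of a vertex's seven ports. Let $\nu$ be the induced law on half-edges, which must be invariant under reversal. By Stirling's formula and Lemma 2(i), the expected number of consistent labelings with law $\mu$ is at most

$$\exp\Big(N\Big[S(\mu)-\tfrac72S(\nu)+o(1)\Big]\Big). \tag{S3}$$

This is the count behind the usual entropy inequalities for random regular graphs [13].

First suppose that $\mu$ is supported on the patterns of Eq. (5). The labels $\mathsf i$ and $\mathsf o$ are equally frequent. This forces the three patterns to have frequencies $1/7$, $(6-z)/7$ and $z/7$, for some $z\in[0,6]$. They can be placed on the ports in 7, 7 and 21 ways. So $S(\mu)-\frac72S(\nu)$ is at most

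$$\Sigma(z)=S\Big(\tfrac17,\tfrac{6-z}7,\tfrac z7\Big)+\ln7+\tfrac z7\ln3-\tfrac72S\Big(\tfrac1{49},\tfrac{6+z}{49},\tfrac{6+z}{49},\tfrac{36-2z}{49}\Big).$$

Differentiating gives

$$7\Sigma'(z)=\ln\frac{3(36-z^2)}{z(36-2z)},$$

which has the sign of $108-36z-z^2$. The maximum is therefore at $z=12\sqrt3-18$, where

$$\Sigma=\tfrac17\ln7+\tfrac67\ln(1+\sqrt3)+\tfrac{18}7\ln\frac{72-24\sqrt3}{49}=-0.085\ldots$$

By continuity and compactness, there is a $\kappa>0$ such that $S(\mu)-\frac72S(\nu)<-0.04$ whenever $\mu$ has mass at most $15\kappa$ outside these patterns. There are polynomially many laws $\mu$, so w.h.p. no such labeling exists. This proves part (a). ∎

#### B. Long Hamming codes

Suppose $E(\sigma)\ge\alpha N/(2d)$. Call a half-edge *lit* at level $\ell$ if its outgoing message at that level is at most 0.

At level 1, each violated vertex lights all its half-edges and sends $-1$ along the port $s_v$. The inequality $E_v+|Y|\le1$ from Lemma 1 shows that the recipients are distinct satisfied vertices. Each recipient lights its other $d-1$ half-edges at level 2.

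So there is a set $X$ of $2\lceil\alpha N/(2d)\rceil$ vertices, each with $d-1$ half-edges lit at level 2. Call these half-edges *seeds*. There are $\exp(O(N\ln d/d))$ possible sets of seeds.

Equation (4) also gives a spreading rule that does not depend on $\sigma$. If some edges bring lit messages into a vertex, and their ports sum to another port, then that port is lit one level later.

Fix a set of seeds, and choose $\Lambda$ with $\Pr[\mathrm{Poisson}(\Lambda)\le2]<\alpha/2$. We claim that in the unconditioned ensemble the spreading rule gives three lit inputs to all but $3\alpha N/4$ vertices, by a level $\ell_0$ depending only on $\alpha$. For large $d$, the failure probability is at most $e^{-c_0N}$, with $c_0>0$ independent of $d$.

Draw independent uniform half-edges $\xi_1,\dots,\xi_{\lceil\Lambda N\rceil}$, called *proposals*. At step $j$, choose an unpaired half-edge that the rule has lit so far, of the lowest level available. If there is none, choose any unpaired half-edge. Pair it with $\xi_j$, unless $\xi_j$ is already paired or is the chosen half-edge, in which case reject the proposal. Completing the pairing uniformly at the end gives the unconditioned ensemble.

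Fix $k_0\ge2$ and $\eta>0$. For large $d$, the following hold except with probability $e^{-c_0N}$:

1. At most $\eta N$ proposals are rejected, and at most $\eta N$ lie at vertices of $X$.
2. At most $\eta N$ vertices receive a linearly dependent list of proposed ports.
3. For every $j$ and every $k\le k_0$, the fraction of vertices receiving exactly $k$ of the first $j$ proposals is within $\eta$ of its $\mathrm{Poisson}(j/N)$ value.

Indeed, each step is rejected with conditional probability $O(\Lambda/d)$ and lands in $X$ with probability $O(1/d)$. A given vertex receives a dependent list with probability $O(e^\Lambda/d)$. The counts in items 2 and 3 change by at most two when one proposal changes. Azuma's inequality therefore gives a rate $c_0$ independent of $d$.

Call a vertex *regular* if it lies outside $X$ and its proposals are linearly independent and all accepted. At most $3\eta N$ vertices are not regular.

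Suppose the first $uN$ steps all used lit half-edges. A regular vertex with $k$ proposals so far has $2^k-1-k$ lit ports, the sums of two or more proposed ports. By independence, these ports are never proposed. At least $(\alpha-2\eta)N$ seeds are also never proposed. Such half-edges become paired only by being chosen, and at most $uN$ have been chosen.

The mean of $2^k-1-k$ under $\mathrm{Poisson}(u)$ is $e^u-1-u$. So the number of these half-edges still unpaired is at least

$$N\big[\alpha+e^u-1-2u-\zeta\big]\ge N\big[\alpha-(2\ln2-1)-\zeta\big].$$

The error $\zeta$ can be made arbitrarily small, uniformly over the steps, by choosing $k_0$ large and then $\eta$ small. The right side is then at least $\gamma N$ for a constant $\gamma>0$.

By induction, the supply of lit half-edges never runs out. The reserve present at any step lasts for the next $\lfloor\gamma N\rfloor$ steps, so the highest level used rises by at most one in that time. This bounds $\ell_0$. At the end, all but $(\alpha/2+6\eta+o(1))N$ vertices have three lit inputs, which proves the claim.

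For large $d$, a union bound over the seeds and Lemma 2(i) show that w.h.p. the claim holds for every set of seeds in the random closure. A tight vertex has at most two lit inputs, so $n_\ell\le3\alpha N/4$ for $\ell_0\le\ell<L$. Averaging Eq. (8) over these levels gives $E\le3\alpha N/(8d)+o(N)$, a contradiction. This proves part (b). ∎

#### C. A greedy packing for $d=7$

By Lemma 3, it suffices to find a packing whose density exceeds $0.0257$ by a fixed amount. Give each edge an independent rate-one exponential clock. When the clock rings, accept the edge if its footprint avoids those already accepted, and call that footprint *covered*.

A chain of $k$ successively conflicting edges with decreasing ring times starts at a given edge with probability at most $C^k/k!$. The process is therefore well defined on the infinite tree. On graphs of diverging girth, its expected density converges to the tree value $\rho$. We bound $\rho$ by the shielding method for random sequential adsorption [14].

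For a finite connected vertex set $A$, let $\bar A$ consist of $A$ and its neighbors. Suppress all edges whose footprint meets $\bar A$. The remaining process runs independently in the branches leaving $A$. In the original process, $\bar A$ is uncovered at time $t$ exactly when every suppressed edge that has rung was already blocked by the remaining process. Edges inside $A$ are never blocked in this way. Hence

$$\Pr[\bar A\text{ is uncovered at time }t]=e^{-t(|A|-1)}\,\psi(t)^{5|A|+2},$$

where $\psi$ is the contribution of one of the $5|A|+2$ branches. In particular,

$$\rho=\frac72\int_0^\infty e^{-t}\psi^{12}\,dt .$$

Take $A=\{v\}$. An edge whose footprint meets $\bar A$ contributes to $-d\psi^7/dt$ the probability that $\bar A$ and this footprint are both uncovered. There are three kinds of such edges.

- The 7 edges at $v$ each contribute $e^{-t}\psi^{12}$.
- The 42 edges at distance one each contribute $e^{-2t}\psi^{17}$.
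- The 252 edges $xy$ at distance two each contribute at most $e^{-t}\psi^{17}$. To see this, repeat the suppression argument and keep only the conditions on $xy$ and on the 17 branches leaving $v,x,y$ that avoid the intermediate vertex.

With $s=1-e^{-t}$, this gives $-d\psi/ds\le\psi^6+42\psi^{11}$ and $\psi(0)=1$. So $\psi$ dominates the solution $z(s)$ of the corresponding equality. That solution reaches $0.55$ at some $s\le(0.55^{-10}-1)/420<1$. Therefore

$$\rho\ge\frac72\int_{0.55}^1\frac{z^6\,dz}{1+42z^5}\ge\frac72\int_{0.55}^1\Big(\frac z{42}-\frac1{42^2z^4}\Big)dz=0.02574\ldots$$

This proves part (c). ∎

### IV. Metropolis dynamics

Let $\pi$ be the Gibbs measure and $f$ the density of the current law with respect to $\pi$. Define

$$\mathcal D_F=\sum_\sigma\pi(\sigma)\Big(\sqrt{f(\sigma+F)}-\sqrt{f(\sigma)}\Big)^2 .$$

The relative entropy with respect to $\pi$ lies between 0 and $(\beta+d)N$. All flip rates are at least $e^{-2\beta}$, and $(u-u')\ln(u/u')\ge4(\sqrt u-\sqrt{u'})^2$. So the relative entropy decreases at rate at least $2e^{-2\beta}\sum_e\mathcal D_{\{e\}}$. Over an interval of length $t_0$, the average of $\sum_e\mathcal D_{\{e\}}$ is thus at most $(\beta+d)e^{2\beta}N/t_0$.

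Flipping $F$ one edge at a time and applying Cauchy–Schwarz gives

$$\mathcal D_F\le|F|\,e^{2\beta|F|}\sum_{e\in F}\mathcal D_{\{e\}} .$$

If $F$ lowers the energy of $\sigma$, then $\pi(\sigma)\le e^{-\beta}\pi(\sigma+F)$. Using $u\le2u'+2(\sqrt u-\sqrt{u'})^2$, we find

$$\Pr[F\text{ lowers the energy}]\le2e^{-\beta}+2\mathcal D_F .$$

Now sum over $F\subseteq B_L(v)$, and average over $v$ and over time. The mean of $\theta$ is at most $2^{d^L+1}e^{-\beta}+C(d,L,\beta)/t_0$. The first claim follows from Eq. (1) by choosing $L$, then $\beta_0$, then $t_0$.

For the converse, start at a lowest state $\sigma$ of a valley $\Omega$ from Theorem 2. Let $\partial\Omega$ be the set of outside states adjacent to $\Omega$. The stationary chain jumps into $\partial\Omega$ at rate at most $(dN/2)\pi(\partial\Omega)$. So the chain started at $\sigma$ leaves $\Omega$ by time $t$ with probability at most

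$$t\,\frac{dN}2\,\frac{\pi(\partial\Omega)}{\pi(\sigma)}\le t\,\frac{dN}2\,2^{dN/2}e^{-\beta\delta N}.$$

For $\beta\ge d/\delta$, this is exponentially small up to exponentially long times. ∎

### V. General local codes

#### A. Upper bound

Take $\varphi_0=\varepsilon_*/a$. The distance assumption gives $a\ge1$. Also $b\ge1$ whenever $c\le1$. Otherwise $U$ would be a hyperplane missing at most one column, contradicting either full rank or the absence of identically zero coordinates. Hence $\varphi_0\le1/2$, so $\varphi$ is still nonincreasing. The derivations of Eqs. (6) and (7) apply unchanged.

In Case B, Eqs. (3) and (7) give $D_v\le\varepsilon_*$ if $c\le1$, and $D_v\le0$ otherwise.

In Case A we need $|Z|-|Z^*|\le a$. Let $Z$ be a smallest set maximizing $|Z|-|Z^*|$, and put $I=Z\setminus Z^*$. No relation among the ports of $Z$ involves $I$, so $I^*\subseteq Z^*\setminus Z$. Thus $I$ is also a maximizer. It follows that $Z=I$, and that the ports of $Z$ are independent.

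If some $e$ lay in $Z^*$, its port would be a unique sum of ports of $Z$. Deleting one of those from $Z$ would remove $e$ from $Z^*$ and give a smaller maximizer. So $Z^*=\emptyset$. This says that every nonzero codeword has at least two ones outside $Z$, and hence $|Z|\le a$.

Thus $D_v\le\varepsilon_*$ at every stable vertex. Summing as in Eq. (8) gives the bound.

#### B. Construction

Choose $I$ attaining $a$, and $(U,t)$ attaining Eq. (3). Take cores and guards in the ratio $a:b$, and pair their half-edges in the following pools:

- core ports in $U$, among themselves;
- core ports in $t+U$, among themselves, forming dimers if $c=1$;
- the other $b$ ports of each core, with guard ports in $I$;
- the remaining guard ports, among themselves.

The switchings of Sec. I A give such graphs of arbitrarily large girth. If $c=0$, assign syndrome $t$ to every core. If $c=1$, assign it to one end of each dimer. Assign zero elsewhere. The density of nonzero syndromes is $\varepsilon_*$.

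To realize these syndromes by a state, pass to a covering graph. Replace each vertex by one copy for each local word with the assigned syndrome. Each bit is zero in exactly half of these words. Each edge can therefore be replaced by a perfect matching between copies that agree on its bit. Covering does not decrease the girth.

Now declare messages. Guards send 1 on every edge. Cores send 0 on every edge except a dimer. Along a dimer, the violated end sends $-1$ and the other end sends 1. With these inputs, Eq. (4) returns outputs at least as large as those declared:

- At a guard, an output of 0 would require a nonzero codeword with at most one 1 outside $I$.
- At a core, outputs are at least $-1$. An output of $-1$ requires the port to lie in $t+U$.
- At the satisfied end of a dimer, the output along the dimer is 1, because that port is not in $U$.

Let $F$ be a tree. By induction from its leaves, flipping $F$ changes the energy on either side of any of its edges by at least the message declared from that side. The two messages on an edge always have a nonnegative sum. So flipping $F$ does not lower the energy. Energy changes add over the components of a forest, which completes the proof of Theorem 4. ∎
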